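\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Large-data stabilization of quartic BBM-KP-I]{Large-Data Stabilization of the Quartic BBM-KP-I Equation in the Energy Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the BBM-KP-I equation on $\R^2$ with nonlinearity $u^3u_x$ and damping $a(x,y)u$, where $a$ is bounded, nonnegative, and bounded away from zero outside a bounded set. We prove that the energy tends to zero for every initial datum of finite energy. If the datum has $k$ further derivatives in $x$ and $a$ has $k$ bounded derivatives in $x$, the energy is $O(t^{-k})$, which is the best uniform rate. The damping degenerates at high frequencies, where the dynamics is governed by an undamped energy-critical equation. We show that all finite-energy solutions of that equation scatter. The key is a Liouville theorem that uses no virial or Morawetz identity: a nonnegative flux is forced to radiate long waves.
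\end{abstract}
\maketitle

\section{Introduction}

\subsection{The model}
The Benjamin--Bona--Mahony Kadomtsev--Petviashvili (BBM-KP) equations
\begin{equation}\label{model}
u_t+u_x+u^pu_x-u_{xxt}+\gamma\partial_x^{-1}u_{yy}=0
\end{equation}
describe long waves that vary slowly in the transverse direction. They are of type I if $\gamma=-1$ and of type II if $\gamma=1$. Bona, Liu and Tom \cite{BLT} studied their Cauchy problem and their solitary waves. For $p=1$, Saut and Tzvetkov \cite{ST} proved global well-posedness in the energy space. Mammeri \cite{Mam} obtained a unique continuation property for compactly supported solutions.

Stabilization by a localized term $au$ goes back, for the KdV equation, to \cite{MVZ}. For equations of BBM type this feedback is much weaker. For the periodic BBM equation, Rosier and Zhang \cite{RZ} and, for arbitrary data, Capistrano-Filho, Gonzalez Martinez and do Nascimento \cite{CGN} proved unique continuation theorems which give convergence to zero in the \emph{weak} topology of the energy space. As noted in \cite{CGN}, this approach gives neither decay of the energy nor a rate. The corresponding problem for \eqref{model} was posed by Gallego, Gonzalez Martinez and Mu\~noz Grajales \cite{GGM}, whose paper is our starting point.

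\subsection{Setting of the Problem}
We take $p=3$ and $\gamma=-1$, and consider real solutions of
\begin{equation}\label{eq}
\begin{cases}
u_t+u_x+u^3u_x-u_{xxt}-\partial_x^{-1}u_{yy}+a(x,y)u=0,&(x,y)\in\R^2,\ t>0,\\
u(0)=u_0,
\end{cases}
\end{equation}
under the assumption
\begin{equation}\label{hyp}
a\in L^\infty(\R^2),\qquad a\ge0,\qquad a\ge a_0>0\ \text{ a.e. outside a bounded set }\omega .
\end{equation}
The energy $E(t)=\frac12\int(u^2+u_x^2)\,dxdy$ satisfies
\begin{equation}\label{diss}
E'(t)=-\int_{\R^2}au^2\,dxdy .
\end{equation}
The authors of \cite{GGM} ask whether $E(t)$ tends to zero, and how fast. They single out the powers $p=1$ and $p=3$. Their theorem concerns $p=1$ and a subspace of $H^s(\R^2)$ with $s>3/2$. The power $p=3$ and data in the energy space are left open, see \cite[Remark 1 and Problem $(\mathcal A)$]{GGM}.

That theorem asserts an exponential rate, and we do not use it. Its hypothesis $a\in H^s(\R^2)$ is incompatible with a positive lower bound at infinity, so we have replaced it by \eqref{hyp}. Moreover, even for $a\equiv1$, a linear wave of frequency $\xi$ in $x$ decays only like $e^{-t/(1+\xi^2)}$.

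This degeneracy is the main difficulty. The nonlinearity might move energy to ever higher frequencies, faster than the damping removes it. The solution would then tend weakly to zero while keeping positive energy. Such a cascade cannot be treated as a perturbation. Under the change of scale $u(t/\ell,\ell x,\ell y)$, with $\ell\to0$, the damping disappears and \eqref{eq} becomes
\begin{equation}\label{H}
u_{xxt}=u_x+u^3u_x-\partial_x^{-1}u_{yy}.
\end{equation}
Both \eqref{H} and its energy $\frac12\|u_x\|_2^2$ are invariant under this scaling. The long-time problem is therefore energy-critical, and the question becomes:
\begin{center}
\textit{Can a large solution escape the damping by concentrating as $t\to\infty$?}
\end{center}

\subsection{Preliminaries and notation}
We write $z=(x,y)$, with dual variables $(\xi,\eta)$. The space $H^k_x$ has norm $\|(1+\xi^2)^{k/2}\widehat u\|_2$, so $H^1_x$ is the energy space. We put $L^q_IL^r=L^q(I;L^r(\R^2))$, $S(I)=L^4_IL^8$ and $F(u)=u^4/4$. Then
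\begin{equation}\label{lip}
\|F(u)-F(v)\|_{L^1L^2}\lesssim(\|u\|_S^3+\|v\|_S^3)\|u-v\|_S .
\end{equation}
For $h,\mu\in[0,1]$ define
\[
\widehat{K^{h,\mu}_t\psi}=\exp\Big(-\frac{it(\xi^2-\eta^2)}{\xi(h^2+\xi^2)}-\frac{\mu ht}{h^2+\xi^2}\Big)\widehat\psi,\qquad Q_h=-\partial_x(h-\partial_x)^{-1}.
\]
We write $u=\V_{h,\mu}(\psi,f)$ when
\begin{equation}\label{lin}
w(t):=(h+\partial_x)u(t)=K^{h,\mu}_t\psi+\int_0^tK^{h,\mu}_{t-s}f(s)\,ds,
\end{equation}
and we set $\|(\psi,f)\|=\|\psi\|_2+\|f\|_{L^1L^2}$. The letter $w$ always has this meaning. For $h=0$ we drop the indices. In that case $Q_0=1$, and $u$ is the unique function in $S$ with $u_x=w$; it exists by \eqref{crit} below.

A solution of \eqref{eq} is a function $u$, lying in $S(I)$ for compact $I$, such that
\[
u=\V_{1,0}\big((1+\partial_x)u_0,\ Q_1F(u)-(1-\partial_x)^{-1}(au)\big).
\]
Solutions of \eqref{H} are defined likewise by $u=\V(\psi,F(u))$. The transformation
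\begin{equation}\label{scal}
(u,w,f)\longmapsto(u,\ell w,f)(t_0+t/\ell,\ z_0+\ell z)
\end{equation}
changes $(h,\mu)$ into $(h\ell,\mu)$. It preserves $\|u\|_S$, $\|w\|_2$ and $\|f\|_{L^1L^2}$.

Let $P_{\le\lambda}$ be a smooth Fourier cutoff equal to $1$ for $|\xi|\le\lambda$ and supported in $|\xi|\le2\lambda$. Let $\Pi_{\le\lambda}$ be the same cutoff in $\eta$. We put $P_\lambda=P_{\le\lambda}-P_{\le\lambda/2}$, $u_\lambda=P_\lambda u$, and define $u_{\le\lambda}$, $u_{>\lambda}$, $\Pi_{>\lambda}$ accordingly. If $h=0$, then $\lambda\in2^{\mathbb Z}$. If $h>0$, then $\lambda\in\{h,2h,4h,\dots\}$ and $P_h$ means $P_{\le h}$. Finally, $\mathcal D$ is the dense subspace of $L^2$ of functions with Fourier transform in $C_c^\infty(\{\xi\ne0\})$.

\subsection{Main Results}
The answer to the question above is negative.

\begin{theorem}[Global Stabilization]\label{main}
Assume \eqref{hyp}. For every $u_0\in H^1_x$, problem \eqref{eq} has a unique global solution. There are nondecreasing functions $\alpha_k$ and constants $c_k>0$, depending on $a$, with the following properties.
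\begin{enumerate}
\item[(i)] We have $\lim_{t\to\infty}E(t)=0$, and
\[
\|u\|_{L^4(0,\infty;L^8)}+\|u\|_{L^2(0,\infty;L^2)}\le\alpha_0(E(0))\|u_0\|_{H^1_x}.
\]
\item[(ii)] Let $k\ge1$ be an integer and let $\partial_x^ja\in L^\infty$ for $j\le k$. If $u_0\in H_x^{k+1}$, then
\[
E(t)\le\alpha_k(E(0))\,(1+t)^{-k}\,\|u_0\|_{H^{k+1}_x}^2,\qquad t\ge0 .
\]
\item[(iii)] For each $k\ge1$ and $t\ge1$ there are arbitrarily small nonzero $u_0\in H_x^{k+1}$ such that $E(t)\ge E(0)/4\ge c_kt^{-k}\|u_0\|^2_{H^{k+1}_x}$.
\end{enumerate}
\end{theorem}

There is no restriction on the size of $u_0$ or of $\omega$, and no regularity in $y$ is needed. Part (iii) is elementary. It shows that the exponent in (ii) is sharp and that the convergence in (i) has no uniform rate. The equation is not defocusing: for $a=0$ it has solitary waves \cite{BLT,dBS}. The theorem rests on the following result.

\begin{theorem}[Scattering at High Frequency]\label{scat}
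For every real $\psi\in L^2(\R^2)$, equation \eqref{H} has a unique global solution with $u_x(0)=\psi$. It satisfies $\|u\|_{S(\R)}\le\Lambda(\|\psi\|_2)$ for a finite nondecreasing function $\Lambda$. In particular, $K_{-t}u_x(t)$ converges in $L^2$ as $t\to\pm\infty$.
\end{theorem}

We use induction on energy and concentration-compactness, after Bourgain \cite{Bou} and Kenig and Merle \cite{KM}. The reduction to special compact solutions and the use of Duhamel's formula up to the ends of the lifespan follow Killip, Tao and Visan \cite{KTV}. Step 1 of Proposition \ref{decay} is a long-time Strichartz estimate in the sense of Dodson \cite{Dod}. Profile decompositions were used for the stabilization of critical wave equations in, for instance, \cite{Lau}.

The new ingredient is the rigidity argument. The characteristic surface $\tau\xi^3=\eta^2-\xi^2$ of \eqref{H} accumulates on the whole $\tau$-axis. Hence every Schwartz function $\chi(t)$ is a pointwise limit of finite-energy linear waves. For a solution that does not radiate, $u^4$ is orthogonal to all such waves, which should force $\iint\chi(t)u^4=0$. The norms of these waves diverge, and most of the work lies in justifying the limit. The argument is a noncompact counterpart of the sign arguments for unique continuation in \cite{GGM,Mam,RZ}. It plays the role of the Fermi golden rule in \cite{SW}.

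\subsection{Outline}
Section \ref{s2} contains the linear estimates, global well-posedness and unique continuation. In Section \ref{s3} we prove the Liouville theorem and Theorem \ref{scat}. Theorem \ref{main} is proved in Section \ref{s4}. Section \ref{s5} lists some cases that are not covered.

\section{Global Well-posedness and Unique Continuation Property}\label{s2}

We begin with dispersive estimates. Let $G_\lambda(t,\cdot)$ be the kernel of $(h+\partial_x)^{-1}K^{h,0}_tP_\lambda$. By \eqref{scal}, every dyadic piece reduces to one with $\lambda=1$ and $h\le1$.

\begin{lemma}\label{kernel}
Uniformly in $h$, for $\frac12\le\sigma\le\frac7{10}$,
\begin{equation}\label{k1}
|G_1|\lesssim|t|^{-\sigma},\qquad|\partial_yG_1|\lesssim|t|^{-1}+|t|^{-7/10}.
\end{equation}
If $h=0$, then for some $c>0$, with $\varrho=\lambda^2|z|/|t|$,
\begin{equation}\label{k2}
|G_\lambda|\lesssim\frac{\lambda^2}{|t|}\min\Big\{1,\ \Big(\frac\lambda{|t|}\Big)^{1/2}+\varrho^{-1/2}\one_{\varrho\ge c}\Big\},\qquad\sum_\lambda|G_\lambda|\lesssim\frac1{|y|}.
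\end{equation}
The same bounds hold if the symbol of $(h+\partial_x)^{-1}P_1$ is replaced by another smooth function supported where $|\xi-ih|\sim1$.
\end{lemma}

\begin{proof}
As for the KP equation \cite{Saut}, the integral in $\eta$ is Gaussian. It gives
\[
G_1=|t|^{-1/2}\int b(\xi)e^{i\Phi}d\xi,\qquad\Phi=x\xi-tg(\xi)-\frac{y^2\xi(h^2+\xi^2)}{4t},\qquad g=\operatorname{Re}\frac1{\xi-ih}.
\]
On each half-line, $b$ is $|\xi|^{1/2}$ times a smooth function supported where $|\xi-ih|\sim1$. We use van der Corput's lemma \cite[Chapter VIII]{Stein} throughout.

The numbers $(\xi-ih)^{-5}$ and $(\xi-ih)^{-6}$ cannot both be imaginary. Hence $|\Phi^{(4)}|+|\Phi^{(5)}|\gtrsim|t|$, and the integral is $O(\min(1,|t|^{-1/5}))$. This proves the first bound in \eqref{k1}. Differentiation in $y$ adds a factor of size $|y\xi/t|$, which is harmless if $|y|\le C|t|$. If $|y|>C|t|$ with $C$ large, then $|\Phi''|\gtrsim y^2|\xi/t|$, because $|g''|\lesssim|\xi|$. Each dyadic range $|\xi|\sim\nu\lesssim1$ then contributes $O(\nu/|t|)$ to $\partial_yG_1$. This proves \eqref{k1}.

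Let $h=0$ and, by symmetry, $t,\xi>0$. Then
\[
\Phi'=x+\frac t{\xi^2}-\frac{3y^2\xi^2}{4t},\qquad-\Phi''=\frac{2t}{\xi^3}+\frac{3y^2\xi}{2t}.
\]
Thus $\Phi'$ is monotone and $|G_\lambda|\lesssim\min(\lambda^2/t,1/|y|)$. Take $\lambda=1$. If $\varrho<c$, or if $\varrho$ is large and $y^2<ct|z|$, then $|\Phi'|\gtrsim t$ and $|G_1|\lesssim t^{-3/2}$. In the other cases $\min(1/t,1/|y|)\lesssim t^{-1}\varrho^{-1/2}$. Scaling gives the first bound in \eqref{k2}.

Finally, $\Phi'$ has one positive zero when $y\ne0$. So for all but $O(1)$ values of $\lambda$ we have $|\Phi'|\gtrsim y^2\lambda^2/t$ on $\xi\sim\lambda$. For these values, $|yG_\lambda|\lesssim\min(s^{1/2},s^{-1/2})$ with $s=y^2\lambda^3/t$, which is summable.
\end{proof}

A pair $(q,r)$ is \emph{$\sigma$-admissible} if $2<q<\infty$ and $\frac1q=\sigma(\frac12-\frac1r)$. We allow $\frac12\le\sigma\le\frac7{10}$ in general, and $\frac12\le\sigma\le1$ when $h=0$. We shall use
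\[
\sigma=\tfrac12:\ (5,10),\ (\tfrac{16}3,8);\qquad\sigma=\tfrac23:\ (3,\infty),\ (4,8),\ (\tfrac{16}3,\tfrac{32}7),\ (6,4),\ (7,\tfrac72);\qquad\sigma=1:\ (3,6),\ (4,4).
\]

\begin{proposition}\label{strich}
Let $u=\V_{h,\mu}(\psi,f)$ on $[0,\infty)$ and let $(q,r)$ be $\sigma$-admissible. Uniformly in $h$ and $\mu$,
\begin{align}
\|u_\lambda\|_{L^qL^r}&\lesssim\lambda^{\frac1q-\frac2r}\|(\psi_\lambda,f_\lambda)\|,\label{str}\\
\|\Pi_{>M\lambda}u_\lambda\|_{L^qL^r}&\lesssim M^{-\frac1{2q}}\lambda^{\frac1q-\frac2r}\|(\psi,f)\|&&(\sigma=\tfrac23,\ M\ge1),\label{eta}\\
\|u\|_{L^qL^{2q}}&\lesssim\|(\psi,f)\|&&(q=4,5;\text{ also }q=3\text{ if }h=0),\label{crit}\\
\|u_\lambda\|_{S([0,T])}&\lesssim(T/\lambda)^{1/16}\|(\psi_\lambda,f_\lambda)\|.\label{short}
\end{align}
If $h=0$, the norm $\|f_\lambda\|_{L^1L^2}$ in \eqref{str} may be replaced by $\lambda^{4/3}\|f\|_{L^{3/2}L^1}$. Moreover, for $\sigma=\frac23$ and $r\le8$,
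\begin{equation}\label{pot}
\|\V(0,v^3g)\|_{L^qL^r}\lesssim\|v\|_S^3\|g\|_{L^qL^r}.
\end{equation}
For $h=0$ all these estimates also hold backward in time.
\end{proposition}

\begin{proof}
On a dyadic piece, the factor $e^{-\mu ht/(h^2+\xi^2)}$ has a kernel bounded in $L^1$, uniformly in $t\ge0$. So we may take $\mu=0$, and by Minkowski's inequality $f=0$. For $\lambda=1$, Lemma \ref{kernel} gives the bound $|t|^{-2/q}$ from $L^{r'}$ to $L^r$. The $TT^*$ argument and the Hardy--Littlewood--Sobolev inequality give \eqref{str}. The same argument gives \eqref{eta}, since
\[
\|\Pi_{>M}G_1\|_\infty\lesssim\min(\|G_1\|_\infty,M^{-1}\|\partial_yG_1\|_\infty)\lesssim M^{-1/3}|t|^{-2/3}.
\]
Square summation in $\lambda$ gives \eqref{crit}. The pair $(\frac{16}3,8)$ and H\"older's inequality in time give \eqref{short}.

If $h=0$, duality and the Christ--Kiselev lemma \cite{CK} let us measure the source by $\lambda^{1+1/\tilde q-2/\tilde r}\|f_\lambda\|_{L^{\tilde q'}L^{\tilde r'}}$ for any admissible $(\tilde q,\tilde r)$. The pair $(3,\infty)$ gives the first assertion. For \eqref{pot} with $r<8$, take the $\frac23$-admissible pair with $1/\tilde r'=\frac38+\frac1r$. Then $1/\tilde q'=\frac34+\frac1q$ and the powers of $\lambda$ cancel. Square summation is allowed because $\tilde q',\tilde r'\le2\le q,r$. For $r=8$, \eqref{pot} follows from \eqref{crit}.
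\end{proof}

\begin{lemma}\label{force}
Let $0<\mu\le1$ and $u=\V_{1,\mu}(\psi,f+(1-\partial_x)^{-1}g)$. On any interval $[0,T]$,
\[
\|w\|_{L^\infty L^2}+\mu^{1/2}\|u\|_{L^2L^2}+\|u\|_S\lesssim\|(\psi,f)\|+\mu^{-1/2}\|g\|_{L^2L^2},
\]
with a constant independent of $\mu$ and $T$.
\end{lemma}

\begin{proof}
The first two terms are controlled by the identity
\[
\tfrac12\tfrac d{dt}\|w\|_2^2=-\mu\|u\|_2^2+\langle f,w\rangle+\langle g,u\rangle .
\]
For the third, \eqref{crit} lets us take $\psi=f=0$. Extend $g$ by zero outside $[0,T]$, and put $u=0$ for $t<0$. Split $\R$ into consecutive intervals $I_j$ of length $\lambda^2/\mu$. At some time in $I_{j-1}$ we have $\|w_\lambda\|_2\lesssim\mu^{1/2}\|u_\lambda\|_{L^2_{I_{j-1}}L^2}$. Starting from that time, apply \eqref{str} to the undamped problem with source $(1-\partial_x)^{-1}(g_\lambda-\mu u_\lambda)$. With $I_j^*=I_{j-1}\cup I_j$, we get
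\[
\|u_\lambda\|_{S(I_j)}\lesssim\mu^{1/2}\|u_\lambda\|_{L^2_{I_j^*}L^2}+\mu^{-1/2}\|g_\lambda\|_{L^2_{I_j^*}L^2}.
\]
Now sum the squares in $j$ and $\lambda$.
\end{proof}

\subsection{Global Well-posedness}

\begin{theorem}\label{gwp}
Let $0\le a\in L^\infty$ and $u_0\in H^1_x$. Then \eqref{eq} has a unique global solution $u\in C([0,\infty);H^1_x)$. It satisfies \eqref{diss} and $\sup_t\|u\|_{S([t,t+1])}\le C(E(0))$, with $C$ nondecreasing. If $u_0\in H^{k+1}_x$ and $\partial_x^ja\in L^\infty$ for $j\le k$, then $\partial_x^ju\in L^\infty H^1_x\cap S$ on bounded intervals, for $j\le k$.
\end{theorem}

\begin{proof}
For $h=1$, summing \eqref{short} gives $\|u\|_{S([0,T])}\lesssim T^{1/16}\|(\psi,f)\|$. By \eqref{lip}, the contraction principle applies in $C([0,T];H^1_x)\cap S$, with $T$ depending only on $\|u_0\|_{H^1_x}$ and $\|a\|_\infty$.

For almost every $(t,y)$ we have $u\in L^8(\R_x)$ and $u_x\in L^2(\R_x)$. Hence, for any $h$,
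\begin{equation}\label{null}
\langle Q_hF(u),w\rangle=\int F(u)u_x\,dz=0 .
\end{equation}
This gives \eqref{diss}, so the local argument can be iterated. Finally, the Landau--Kolmogorov inequality in $x$ gives
\begin{equation}\label{tame}
\|\partial_x^jF(u)\|_{L^1L^2}\lesssim\|u\|_S^3\|\partial_x^ju\|_S .
\end{equation}
So the Picard iterates remain bounded in the higher norms, on a time interval that does not depend on those norms.
\end{proof}

\subsection{Unique Continuation Property}
At bounded frequencies we need only the following observation, which is the argument of \cite[Corollary 2.10 and Remark 1]{GGM}.

\begin{lemma}\label{ucp}
Let $u\in L^4((0,1)\times\R^2)$ vanish for $|z|$ large and satisfy
\[
\partial_x\big(u_t-u_{xxt}+u_x+F(u)_x\big)=u_{yy}
\]
in the sense of distributions. Then $u=0$.
\end{lemma}

\begin{proof}
Test the equation with $\chi(t)e^{x+y}$, where $0\le\chi\in C_c^\infty(0,1)$. The linear terms cancel, leaving $\iint\chi e^{x+y}u^4=0$.
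\end{proof}

\section{The High-Frequency Equation}\label{s3}

Estimates \eqref{lip} and \eqref{crit} give the usual critical local theory for \eqref{H}, by contraction on intervals where the $S$ norm is small (compare \cite[Section 2]{KM}).
\begin{itemize}
\item Each $\psi\in L^2$ has a unique maximal solution, and its $S$ norm is infinite near any finite endpoint of the lifespan. By \eqref{null}, $\|w(t)\|_2$ is constant. For small data, $\|u\|_{S(\R)}\lesssim\|\psi\|_2$.
\item On any interval, bounded or not, on which the $S$ norm is finite, the pair $(u,w)\in S\times L^\infty L^2$ depends continuously on $\psi$.
\item Suppose $u_n=\V(\psi_n,F(u_n)+e_n)$ is bounded in $S(I_n)$ and $\|e_n\|_{L^1L^2}\to0$. Then, for large $n$, the solution with datum $\psi_n$ exists on $I_n$ and differs from $u_n$ by $o(1)$ in $S(I_n)$.
\end{itemize}

\subsection{A Liouville Theorem}

\begin{theorem}\label{liou}
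Let $u$ solve \eqref{H} on an open interval $I$. Suppose that there are $N(t)>0$ and $z(t)\in\R^2$ such that the functions $N(t)^{-1}w(t,z(t)+\cdot/N(t))$, $t\in I$, lie in a compact set $\mathcal K\subset L^2$. Suppose also that
\[
\text{\rm(A)}\quad I=\R\text{ and }\inf N>0,\qquad\text{or}\qquad\text{\rm(B)}\quad I=(0,\infty)\text{ and }N(t)\sim t .
\]
Then $u=0$.
\end{theorem}

Throughout this subsection we suppose that $u\ne0$, and we write $F=F(u)$. We may assume $0\notin\mathcal K$. By the local theory there is $\delta_0>0$ such that the normalized solutions $u(t+N(t)s,z(t)+z/N(t))$, $|s|\le\delta_0$, lie in a compact subset of $S$. Their $x$-derivatives lie in a compact subset of $C([-\delta_0,\delta_0];L^2)$. Dilations and translations that move a compact subset of $L^2\setminus\{0\}$ so as to meet another one form a compact set. Therefore
\begin{equation}\label{const}
N(s)\sim N(t),\qquad|z(s)-z(t)|\lesssim1/N(t)\qquad\text{for }|s-t|\le\delta_0N(t).
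\end{equation}
Moreover, $u$ does not radiate:
\begin{equation}\label{norad}
K_{-t}w(t)\rightharpoonup0\quad\text{as $t$ tends to either end of }I .
\end{equation}
Indeed, let $\varphi\in\mathcal D$. As $|t|\to\infty$ we have $\|K_t\varphi\|_\infty\to0$, while $w(t)$ is bounded in $L^1$ up to an arbitrarily small error in $L^2$. As $t\to0$ in case (B), $\widehat w(t)$ concentrates at the origin, away from the support of $\widehat\varphi$.

So far we only know that $F(t)\in L^2$. The first task is to make it integrable.

\begin{proposition}\label{decay}
Let $J=\R$ in case {\rm(A)} and $J=[1,\infty)$ in case {\rm(B)}. There are $\kappa\in(0,1)$ and $C_1$ such that, for $t_0\in J$ and $T\ge1$,
\begin{gather}
\|u\|_{L^7_{[t_0,t_0+1]}L^{7/2}}\lesssim1,\label{neg}\\
\|\one_{|z-z(t_0)|>C_1T}\,u\|^4_{S([t_0,t_0+2T])}\lesssim T^{1-\kappa}.\label{ext}
\end{gather}
The constants depend only on $\mathcal K$ and on a positive lower bound for $N$ on $J$.
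\end{proposition}

\begin{proof}
All time intervals below lie in $J$. After a fixed rescaling, $\inf_JN$ is so large that $\|u\|_{S([t,t+2])}\le\eps_0$ for all $t$, where $\eps_0$ is a small absolute constant. By \eqref{const}, $|z(t)-z(s)|\lesssim1+|t-s|$. By compactness we have, uniformly in $t$,
\begin{gather}
\|w_{\le\lambda}(t)\|_2+\|F_{\le\lambda}\|_{L^1_{[t,t+1]}L^2}\to0\qquad(\lambda\to0),\label{c1}\\
\|\one_{|z-z(t)|>R}\,u\|_{S([t,t+1])}+\|\one_{|z-z(t)|>R}\V(w(t),0)\|_{S(\R)}\to0\qquad(R\to\infty).\label{c2}
\end{gather}

\emph{Step 1: low frequencies on long intervals.} Put
\[
D_\lambda(I)=\|u_{\le\lambda}\|_{S(I)}+\|u_{\le\lambda}\|_{L^3_IL^6}+\lambda^{1/4}\|u_\lambda\|_{L^4_IL^4}+\lambda^{1/3}\|u_\lambda\|_{L^6_IL^4}.
\]
We claim that
\begin{equation}\label{long}
\sup_{|I|\le\lambda^{-3/2}}D_\lambda(I)\ \text{ is bounded for $\lambda\le1$ and tends to $0$ as }\lambda\to0 .
\end{equation}
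Since $F\le2u_{\le\lambda}^4+2u_{>\lambda}^4$, we can split $F$ into two functions bounded by these two terms. We measure the first in $L^1L^2$ and the second in $L^{3/2}L^1$. Proposition \ref{strich} gives
\begin{equation}\label{boot}
D_\lambda(I)\lesssim\sup_t\|w_{\le2\lambda}(t)\|_2+D_\lambda(I)^4+\big(\lambda^{1/3}\|u_{>\lambda}\|_{L^6_IL^4}\big)^4 .
\end{equation}
Fix a small $\eps>0$. By \eqref{str} and \eqref{c1}, there is $\lambda_0$ such that $\sup_t\|w_{\le2\lambda}(t)\|_2\le\eps^4$ for $\lambda\le\lambda_0$, and such that the following holds for $n=0$:
\begin{equation}\label{ind}
\lambda^{1/3}\|u_{>\lambda}\|_{L^6_IL^4}\le\eps\qquad\text{for }\lambda=2^{-n}\lambda_0,\quad|I|\le3^n .
\end{equation}
If \eqref{ind} holds for $n$, then \eqref{boot} and continuity in $I$ give $D_\lambda(I)\le C\eps^4$ on the same intervals. Now $u_{>\lambda/2}=u_{>\lambda}+u_\lambda$. So the left side of \eqref{ind} for $n+1$ is at most $2^{-1/3}3^{1/6}(\eps+C\eps^4)\le\eps$. Thus \eqref{ind} holds for all $n$, and \eqref{long} follows because $3>2^{3/2}$.

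Subdividing an interval, and using \eqref{str} on unit intervals when $\nu>1$, we deduce for all dyadic $\nu$ that
\begin{equation}\label{mass}
\|u_\nu\|_{L^4_IL^4}^4\lesssim\nu^{-1}+|I|\min(\nu^{1/2},\nu^{-1}).
\end{equation}

\emph{Step 2: proof of \eqref{ext}.} Translate so that $t_0=0$ and $z(0)=0$. Let $T$ be a large power of $2$, and let $o(1)$ refer to $T\to\infty$, uniformly in $t_0$. Define
\[
\mathcal P=\sum_{T^{-1}<\lambda\le T^{32}}\Pi_{\le T^{16}\lambda}P_\lambda .
\]
On $[0,T]$ we have $\|F\|_{L^1L^2}\lesssim T$. So \eqref{long}, \eqref{short} and \eqref{eta} give $\|(1-\mathcal P)u\|_{S([0,T])}=o(1)$. By \eqref{c1}, the same is true of $\V(w(0),0)$. Three integrations by parts show that the kernel of $\partial_x^{-1}K_t\mathcal P$ is $O(T^C|z|^{-3})$ for $|t|\le T$, where $C$ is absolute.

Put $R=T^{C+3}$ and $X_j=\|\one_{|z|>jR}u\|_{S([0,j-1])}$, so that $X_1=0$. For $1\le j\le T$, \eqref{c2} gives $\|\one_{|z|>jR}u\|_{S([0,j])}\le X_j+o(1)$. We estimate $\mathcal Pu$ on $|z|>(j+1)R$ by Duhamel's formula. The free wave contributes $o(1)$, by \eqref{c2}. The source $\one_{|z|\le jR}F$ contributes $O(T^{C+2}/R)$, by the kernel bound. For the remaining source we use \eqref{crit}. Hence
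\[
X_{j+1}\le o(1)+C'(X_j+o(1))^4,
\]
uniformly in $j$, and so $X_{T+1}=o(1)$.

Consequently there is $B>1$ such that $\|\one_{|z-z(t_0)|>T^B}u\|_{S([t_0,t_0+T])}\le1$ for all $t_0$ and all large $T$. Covering $[t_0,t_0+2T]$ by intervals of length $T^{1/B}$ gives \eqref{ext} with $\kappa=1/B$.

\emph{Step 3: pointwise bounds for long waves.} For $t\in[t_0,t_0+1]$ put $v(t)=\partial_x^{-1}K_{t-t_0-2}w(t_0+2)$. By \eqref{norad},
\[
v_\lambda=\sum_{T=2,4,8,\dots}v_{\lambda,T},\qquad v_{\lambda,T}(t)=-\int_{I_T}G_\lambda(t-s)*F(s)\,ds,\qquad I_T=[t_0+T,t_0+2T].
\]
The series converges weakly in $L^2$. Each of its tails is a free wave with $L^2$ norm $O(1/\lambda)$.

Let $\lambda\le1$, and let $\delta$ be the largest dyadic number not exceeding $\min(\lambda/32,T^{-2/3})$. Since $P_\lambda F(u_{\le\delta})=0$, we may replace $F$ in $v_{\lambda,T}$ by $\widetilde F=F(u)-F(u_{\le\delta})$. With $\Omega=\{|z-z(t_0)|>2C_1T\}$, we claim that
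\begin{equation}\label{tilde}
\|\widetilde F\|_{L^1(I_T\times\R^2)}\lesssim\lambda^{-1}+T,\qquad\|\widetilde F\|_{L^1(I_T\times\Omega)}\lesssim\lambda^{-1}+T^{1-\kappa/8}.
\end{equation}
We have $|\widetilde F|\lesssim|u_{>\delta}||u_{\le\delta}|^3+u_{>\delta}^4$. By \eqref{long}, the integral of the first term is at most
\[
\|u_{>\delta}\|_{L^\infty L^2}\|u_{\le\delta}\|_{L^3_{I_T}L^6}^3\lesssim\delta^{-1}\lesssim\lambda^{-1}+T^{2/3}.
\]
By \eqref{mass}, the integral of the second is $O(\delta^{-1}+T)$. To improve this on $\Omega$, split $u_{>\delta}$ at a frequency $\rho\sim T^{-\kappa/4}$. By \eqref{mass}, the frequencies in $(\delta,\rho]$ contribute $O(\delta^{-1}+T\rho^{1/2})$. By \eqref{ext} and the rapid decay of the kernel of $P_{\le\rho}$, we have $\|\one_\Omega u_{>\rho}\|_{S(I_T)}^4\lesssim T^{1-\kappa}$. Interpolation with $\|u_{>\rho}\|_2\lesssim1/\rho$ then gives
\[
\iint_{I_T\times\Omega}u_{>\rho}^4\lesssim\rho^{-4/3}\,T^{1/3}\,T^{2(1-\kappa)/3}\sim T^{1-\kappa/3}.
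\]
This proves \eqref{tilde}.

We now apply \eqref{k2}, noting that $|t-s|\sim T$. Put $\varrho_T=\lambda^2|z-z(t_0)|/T$. For $z'\notin\Omega$ we have $\lambda^2|z-z'|/T=\varrho_T+O(\lambda^2)$. Hence there are $\lambda_1,c'>0$ such that, for $\lambda\le\lambda_1$,
\[
|v_{\lambda,T}(t,z)|\lesssim\frac\lambda T+\lambda^2T^{-\kappa/8}+\lambda^2\varrho_T^{-1/2}\one_{\varrho_T\ge c'}.
\]
Summing over dyadic $T$, we obtain
\begin{equation}\label{far}
\|v_\lambda\|_\infty\lesssim\lambda,\qquad\Big\|\sum_{T\ge1/\lambda}v_{\lambda,T}\Big\|_\infty\lesssim\lambda^2 .
\end{equation}

\emph{Step 4: proof of \eqref{neg}.} Partition $J$ into unit intervals $[t_0,t_0+1)$, and define $v$ on each as above. Then $u=v+\mathcal Tu$, where
\[
\mathcal Tg(t)=-\frac14\int_t^{t_0+2}\partial_x^{-1}K_{t-s}(u^3g)(s)\,ds .
\]
For $r\in\{8,\frac{32}7,\frac72\}$, let $Z_r$ have the norm $\sup_{t_0}\|g\|_{L^q_{[t_0,t_0+1]}L^r}$, where $(q,r)$ is $\frac23$-admissible. By \eqref{pot} and the choice of $\eps_0$, the operator $\mathcal T$ has norm at most $\frac12$ on each $Z_r$. Since $u\in Z_8$, we have $u=\sum_{n\ge0}\mathcal T^nv$. Thus $v\in Z_r$ implies $u\in Z_r$. For $r<8$ the frequencies $\lambda>\lambda_1$ of $v$ are summable in $Z_r$ by \eqref{str}, so only $\lambda\le\lambda_1$ matters.

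Interpolating \eqref{far} with $\|v_\lambda\|_2\lesssim1/\lambda$ gives $\|v_\lambda\|_{32/7}\lesssim\lambda^{1/8}$. Hence $u\in Z_{32/7}$, and $F$ is bounded in $L^1L^{8/7}$ on unit intervals.

By \eqref{k2}, convolution with $G_\lambda(t)$ has norm $O(\lambda^{5/4}|t|^{-3/4})$ from $L^{8/7}$ to $L^8$. So $\|v_{\lambda,T}\|_8\lesssim\lambda^{5/4}T^{1/4}$, and the sum over $T<1/\lambda$ is $O(\lambda)$. By \eqref{far} and the $L^2$ bound on tails, the sum over $T\ge1/\lambda$ is $O(\lambda^{5/4})$ in $L^8$. Thus
\[
\|v_\lambda\|_{7/2}\le\|v_\lambda\|_8^{4/7}\|v_\lambda\|_2^{3/7}\lesssim\lambda^{1/7},
\]
and $u\in Z_{7/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{liou}}]
Let $\chi(t)=\int\widehat\chi(\tau)e^{i\tau t}d\tau$ be a Schwartz function, and let $\beta\in C_c^\infty(1,2)$ have integral $1$. For small $\eps>0$ define
\[
\phi_\eps(t,z)=\int_{|\tau|\le\eps^{-1/2}}\int\widehat\chi(\tau)\beta(s)\,e^{i(\tau t+\eps sx+\eps s\sqrt{1+\eps s\tau}\,y)}\,ds\,d\tau .
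\]
The frequencies $(\xi,\eta)=(\eps s,\eps s\sqrt{1+\eps s\tau})$ satisfy $\tau\xi^3=\eta^2-\xi^2$. The map $(s,\tau)\mapsto(\xi,\eta)$ is injective, with Jacobian comparable to $\eps^3$. Therefore
\[
\phi_\eps(t)=K_t\phi_\eps(0),\qquad\|\phi_\eps(t)\|_2\lesssim\eps^{-3/2},\qquad|\phi_\eps|\lesssim1,\qquad\lim_{\eps\to0}\phi_\eps(t,z)=\chi(t).
\]
By \eqref{norad} and Duhamel's formula we have, as an improper integral in time,
\begin{equation}\label{orth}
\int_I\int_{\R^2}F\,\overline{\phi_\eps}\,dz\,dt=0 .
\end{equation}
With $X=\eps(x+y)$ and $Y=\eps^2y$, the phase in $\phi_\eps$ is
\[
\tau t+sX+Y\Theta,\qquad\Theta=\frac{\tau s^2}{1+\sqrt{1+\eps s\tau}} .
\]

\emph{Case} (A). Choose $\chi\ge0$, $\chi\ne0$, with $\widehat\chi\in C_c^\infty$. Then $\chi>0$ almost everywhere. At $\eps=0$ the Hessian of $\Theta$ in $(\tau,s)$ has determinant $-s^2$. Stationary phase \cite[Chapter VIII]{Stein} gives $|\phi_\eps|\lesssim\langle Y\rangle^{-1}$, uniformly in $t$, $X$ and small $\eps$. If $|Y|\le c|t|$, integration by parts in $\tau$ gives $|\phi_\eps|\lesssim\langle t\rangle^{-2}$. So for a fixed large $C_2$ and all small $\eps$,
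\[
|F\phi_\eps|\lesssim\langle t\rangle^{-2}F+\langle t\rangle^{-1}\one_{|z|>C_2\langle t\rangle}F .
\]
We have $\|g\|_{L^6L^4}\le\|g\|_{L^7L^{7/2}}^{7/9}\|g\|_S^{2/9}$. Together with Proposition \ref{decay} and $|z(t)|\lesssim\langle t\rangle$, this gives
\[
\iint_{\langle t\rangle\sim T}F\lesssim T,\qquad\iint_{\langle t\rangle\sim T,\ |z|>C_2\langle t\rangle}F\lesssim T^{1-2\kappa/9}.
\]
The majorant is therefore integrable. Dominated convergence in \eqref{orth} yields $\iint\chi(t)u^4=0$, a contradiction.

\emph{Case} (B). By \eqref{const}, $z(t)$ converges as $t\to\infty$. After a translation, $|z(t)|\lesssim1/t$. For $j\in\mathbb Z$ let $I_j=[2^j,2^{j+1}]$ and $u^j(t,z)=u(2^jt,2^{-j}z)$. The solutions $u^j$ satisfy (B) uniformly in $j$. By Proposition \ref{decay}, they are bounded in $S(I_0)\cap L^6_{I_0}L^4$. In particular,
\begin{equation}\label{fut}
\|u\|_{L^6_{I_j}L^4}\lesssim2^{-j/3},\qquad\iint_{t\ge1}F\lesssim\sum_{j\ge0}2^{-j}<\infty .
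\end{equation}
Define the bounded nonincreasing functions
\[
d(\lambda)=\sup_j\|\one_{|\xi|\ge\lambda}\widehat{F(u^j)}\|_{L^1_{I_0}L^2},\qquad b(R)=\sup_j\|\one_{|y|>R}u^j\|_{S(I_0)} .
\]
We claim that
\begin{equation}\label{db}
d(\lambda)\lesssim_m\lambda^{-m}\quad\text{for every }m\ge0,\qquad b(R)\lesssim R^{-1/2}.
\end{equation}

For the first bound we use the past. By \eqref{norad} at $t=0$, the part of $u^j_x(1)$ with $|\xi|\ge\lambda$ has norm at most $\sum_{i\ge1}d(2^i\lambda)$. The spectrum of $F(u^j_{\le\lambda/8})$ lies in $|\xi|\le\lambda$. So \eqref{lip} and \eqref{short} give
\[
d(\lambda)\lesssim\sup_j\|u^j_{>\lambda/8}\|_{S(I_0)}\lesssim\lambda^{-1/16}\min\Big\{1,\sum_{i\ge0}d(2^i\lambda/8)\Big\}.
\]
Iteration proves the first bound.

For the second we use the future. By \eqref{norad} at infinity, $u=u^{\rm in}+u^{\rm out}$ on $I_0$. These are the Duhamel integrals over $(t,\infty)$ with sources $\one_{|y|\le R/2}F$ and $\one_{|y|>R/2}F$, understood as weak limits. By \eqref{k2} and \eqref{fut}, $|u^{\rm in}|\le C/R$ for $|y|>R$.

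The contribution of $I_j$, $j\ge0$, to $u^{\rm out}$ is $O(b(R/2)^4)$ in $L^5L^{10}$, by \eqref{crit}. It is $O(2^{-j/3})$ in $L^6L^4$, by \eqref{pot} and \eqref{fut}. Interpolating with weights $\frac56,\frac16$ and summing in $j$ gives $\|u^{\rm out}\|_{S(I_0)}\lesssim b(R/2)^{10/3}$.

For $|y|>R$, either $|u|\le2|u^{\rm out}|$ or $|u|\le(2C/R)^{1/2}|u|^{1/2}$. The function $|u|^{1/2}$ is bounded in $S(I_0)$ by \eqref{fut}. The same argument applies to every $u^j$, so
\[
b(R)\lesssim b(R/2)^{10/3}+R^{-1/2}.
\]
By compactness, $b(R)\to0$ as $R\to\infty$. The second bound in \eqref{db} follows.

Now choose $0\le\chi\in C_c^\infty(2,3)$, $\chi\ne0$. By \eqref{fut}, the part of \eqref{orth} with $t\ge1$ converges to $\iint\chi F>0$. It remains to show that the part with $t<1$ tends to zero. For each $y$, the function $\phi_\eps$ has frequencies $\xi\in[\eps,2\eps]$. By \eqref{db} with $m=14$, the region $|Y|>\frac14$ contributes at most a constant times
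\[
\eps^{-3/2}\sum_{j<0}\min\big\{b(2^{j-2}\eps^{-2})^4,\ d(2^{-j}\eps)\big\}\lesssim\eps^{-3/2}\sum_{\lambda\in\eps2^{\mathbb Z}}\min\{\eps^2\lambda^2,\lambda^{-14}\}\lesssim\eps^{1/4}.
\]
For $|Y|\le\frac14$, Taylor's formula in $\eps$ gives
\[
e^{iY\Theta}=e^{iY\tau s^2/2}\big(1-\tfrac i8\eps Y\tau^2s^3\big)+O(\eps^2\langle\tau\rangle^4).
\]
After integration in $\tau$, the explicit terms give multiples of $\chi$ and $\chi''$ at the point $t+Ys^2/2\le\frac32$, where both vanish. The truncation in $\tau$ costs $O(\eps^2)$. So the integral in $\tau$ is $O(\eps^2)$, and Plancherel's theorem in $x$ gives $\|\one_{|Y|\le1/4}\phi_\eps(t)\|_2\lesssim\eps^{1/2}$. This region therefore contributes at most a constant times
\[
\eps^{1/2}\sum_{j<0}d(2^{-j}\eps)\lesssim\eps^{1/2}|\log\eps| .
\]
Both contributions tend to zero, which contradicts \eqref{orth}.
\end{proof}

\subsection{Scattering}
The next two lemmas allow $h>0$, because they are needed again in Section \ref{s4}.

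\begin{lemma}\label{comp}
Let $u_n=\V_{h_n,\mu_n}(\psi_n,f_n)$ with $\|(\psi_n,f_n)\|\le A$.
\begin{enumerate}
\item[(i)] A subsequence converges in $L^4_{\rm loc}([0,\infty)\times\R^2)$.
\item[(ii)] There is $\delta(A)>0$ with the following property. If $\|u_n\|_{S(I_n)}\ge1$, there are $t_n\in I_n$, $z_n\in\R^2$ and $\ell_n>0$ with $h_n\ell_n\le1$ such that, along a subsequence,
\[
\ell_nw_n(t_n,z_n+\ell_n\cdot)\rightharpoonup\psi,\qquad\|\psi\|_2\ge\delta(A).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{str} for $(3,\infty)$ and $(6,4)$, and by \eqref{eta}, we may discard small $\lambda$, large $\lambda$ and large $|\eta|$, with an error uniformly small in $L^2_{\rm loc}$. If the lowest piece $P_{h_n}$ remains, Bernstein's inequality lets us discard small $|\xi|$ from it. What is left has spectrum in a fixed compact subset of $\{\xi\ne0\}$. By \eqref{lin} it is bounded in $L^\infty\cap W^{1,1}_{\rm loc}$. This gives compactness in $L^2_{\rm loc}$, and the bound in $L^5L^{10}$ upgrades it to $L^4_{\rm loc}$.

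(ii) We drop the index $n$. Put $M_\pm=\sup_\lambda\lambda^{\pm1/3}|u_\lambda|$. Optimizing the splitting of $\sum_\lambda|u_\lambda|$, as in \cite{Hed}, gives $|u|^2\lesssim M_-M_+$. Let $b_\lambda=\lambda^{1/3}\|u_\lambda\|_{L^6_IL^4}$. By \eqref{str},
\[
1\lesssim\|M_-\|_{L^3_IL^\infty}\|M_+\|_{L^6_IL^4}\lesssim A\Big(\sum_\lambda b_\lambda^4\Big)^{1/4}\lesssim A^{3/2}\sup_\lambda b_\lambda^{1/2}.
\]
Choose $\lambda$ with $b_\lambda\gtrsim_A1$, and rescale with $\ell=1/\lambda$. By \eqref{eta}, $\|\Pi_{\le M}P_1u\|_{L^6_IL^4}\gtrsim_A1$ for some $M=M(A)$. The pair $\frac{41}{42}(6,4)$ is $\frac7{10}$-admissible. So \eqref{str} and H\"older's inequality give a point, with time in the rescaled interval, where $|\Pi_{\le M}P_1u|\gtrsim_A1$. After translation, this value is the pairing of the rescaled $w$ with a function that ranges in a fixed compact subset of $L^2$. The conclusion follows.
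\end{proof}

\begin{definition}
An \emph{approximate sequence} is a sequence
\[
u_n=\V_{h_n,\mu_n}(\psi_n,Q_{h_n}F(u_n)+e_n)\quad\text{on }I_n=[0,T_n],
\]
with $\|\psi_n\|_2$ and $\|u_n\|_{S(I_n)}$ bounded, and $\|e_n\|_{L^1_{I_n}L^2}\to0$.
\end{definition}

By \eqref{null}, such a sequence satisfies $\sup_{I_n}\|w_n\|_2\le\|\psi_n\|_2+o(1)$.

\begin{lemma}\label{remove}
Let $(u_n)$ be an approximate sequence with $h_n\to0$ and $\psi_n\rightharpoonup\psi$. Suppose that the solution $U$ of \eqref{H} with datum $\psi$ belongs to $S([0,\infty))$. Then $U_n=\V_{h_n,\mu_n}(\psi,F(U))$ converges to $U$ in $S([0,\infty))$, and $(u_n-U_n)$ is an approximate sequence. Its data satisfy
\[
\|\psi_n-\psi\|_2^2=\|\psi_n\|_2^2-\|\psi\|_2^2+o(1).
\]
\end{lemma}

\begin{proof}
For $\varphi\in\mathcal D$, the functions $\V_{h_n,\mu_n}(\varphi,0)(t)$ converge to $\V(\varphi,0)(t)$ in $L^8$ for each $t$. By Lemma \ref{kernel} they are $O(\langle t\rangle^{-3/8})$ in $L^8$, so they converge in $S$. Density, \eqref{crit} and Minkowski's inequality give $U_n\to U$.

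For the second assertion it suffices to argue along a subsequence of any subsequence. Extend the sources by zero. We may assume that $T_n\to T_\infty\in[0,\infty]$ and, by Lemma \ref{comp}(i), that $u_n\to u$ in $L^4_{\rm loc}$, with $u\in S$. Then $F(u_n)$ converges in $L^1_{\rm loc}$ and is bounded in $L^1L^2$. Testing \eqref{lin} with elements of $\mathcal D$ shows that $u=\V(\psi,F(u))$ on $[0,T_\infty)$. By uniqueness, $u=U$ there.

Thus $r_n=(u_n-U)\one_{I_n}$ is bounded in $S$ and, by interpolation, tends to zero in $L^3L^6$ on compact sets. Approximating $U$ in $S$ by bounded functions of compact support, we find that $U^ir_n^{4-i}\to0$ in $L^1L^2$ for $i=1,2,3$. Hence
\[
F(u_n)-F(U)-F(u_n-U_n)\to0\quad\text{in }L^1_{I_n}L^2 .
\]
Since also $(Q_{h_n}-1)F(U)\to0$ in $L^1L^2$, the sequence $u_n-U_n$ is approximate. The last identity follows from weak convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{scat}}]
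Let $\Lambda(R)$ be the supremum of the $S$ norms of solutions of \eqref{H} with $\|w\|_2\le R$. It is finite for small $R$. Suppose that $R_c=\sup\{R:\Lambda(R)<\infty\}$ is finite. Let $\mathcal C$ be the set of data of norm $R_c$ whose maximal solution has infinite $S$ norm both forward and backward in time.

\begin{claim}
Let $u_n$ be solutions with $\limsup\|w_n\|_2\le R_c$, whose $S$ norms on $t\ge0$ and on $t\le0$ both tend to infinity. Then, up to dilations and spatial translations, a subsequence of $w_n(0)$ converges in $L^2$ to an element of $\mathcal C$.
\end{claim}

To prove this, apply Lemma \ref{comp}(ii) on the interval starting at $0$ on which the $S$ norm equals $1$. Pass to the resulting variables \eqref{scal}. Then $w_n(0)\rightharpoonup\psi\ne0$, and the old origin of time becomes $s_n\le0$, with $\|u_n\|_{S([s_n,0])}\le1$. Let $U$ be the solution with datum $\psi$.

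Suppose that $\|\psi\|_2<R_c$, and fix $R'<R_c$ with $R'^2>R_c^2-\|\psi\|_2^2$. Given $M$, choose $T_n$ with $\|u_n\|_{S([0,T_n])}=M$. Lemma \ref{remove} and the local theory give $M\le\Lambda(\|\psi\|_2)+\Lambda(R')$. This is false for large $M$.

Hence $\|\psi\|_2=R_c$, and the convergence is strong. By continuous dependence, $\psi\in\mathcal C$. Choose $s_*<0$ with $\|U\|_{S([s_*,0])}=2$. Then $s_n\ge s_*$ for large $n$. Along a subsequence, $s_n\to s$ and $w_n(s_n)\to U_x(s)\in\mathcal C$. This proves the claim.

By the definition of $R_c$ and the claim, $\mathcal C$ is nonempty. It is invariant under the flow. For $\psi\in\mathcal C$, define its frequency $N$ by $\|e^{N^{-2}\Delta}\psi\|_2=R_c/2$, and call any maximum point of $|e^{N^{-2}\Delta}\psi|$ a center. The frequency is continuous in $\psi$, and the centers remain bounded along convergent sequences. By the claim, the elements of $\mathcal C$ with frequency $1$ and center $0$ form a compact set $\mathcal K$.

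Take a solution with data in $\mathcal C$, with lifespan $I$ and frequency $N(t)$. The local theory gives
\begin{equation}\label{life}
\operatorname{dist}(t,\partial I)\ge\delta_0N(t).
\end{equation}

Suppose first that $\operatorname{dist}(t,\partial I)/N(t)$ is unbounded, as happens when $I=\R$. Given $A$, choose $t_0$ where this ratio exceeds $2A$. As long as possible, choose $t_{i+1}$ with $|t_{i+1}-t_i|\le AN(t_i)$ and $N(t_{i+1})<N(t_i)/2$. These points stay in a compact subset of $I$, so the process stops. It ends at a time $t_*$ such that $N\ge N(t_*)/2$ on $|t-t_*|\le AN(t_*)$. Normalize the solution at $t_*$ and let $A\to\infty$. By compactness of $\mathcal K$, we obtain a solution with data in $\mathcal C$ and $N\ge\frac12$. It is global by \eqref{life}, so it satisfies (A).

Otherwise $I\ne\R$ and $N(t)\sim\operatorname{dist}(t,\partial I)$. Using the symmetry $u(-t,-x,y)$, we may assume that $\inf I$ is finite. Normalize the solution at times tending to $\inf I$, and pass to the limit in the same way. After a translation in time, the limit satisfies (B).

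Both cases contradict Theorem \ref{liou}. Hence $\Lambda$ is finite everywhere and all solutions are global. They scatter because $F(u)\in L^1_\R L^2$.
\end{proof}

\section{Global Stabilization}\label{s4}

We return to \eqref{eq} and assume \eqref{hyp}. Constants may now depend on $a$. We first treat the linear equation.

\begin{proposition}\label{lindamp}
Let $u=\V_{1,0}(\psi,f+(1-\partial_x)^{-1}(g-au))$ on $[0,T]$. Then, uniformly in $T$,
\[
\|u\|_{L^\infty H^1_x}+\|u\|_{L^2L^2}+\|u\|_S\lesssim\|(\psi,f)\|+\|g\|_{L^2L^2}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{force} with $\mu=1$ and forcing $g+(1-a)u$, it suffices to bound $\|u\|_{L^2L^2}$. Subtracting $\V_{1,1}(\psi,f)$ and using that lemma again, we may assume $\psi=f=0$. Extend $g$ by zero. Let $v$ and $\Gamma$ be the Laplace transforms of $u$ and $g$ at a point $s$ with $\operatorname{Re}s>0$. Then
\begin{equation}\label{res}
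\big(s(1+\xi^2)+i(\xi-\eta^2/\xi)\big)\widehat v=\widehat\Gamma-\widehat{av}.
\end{equation}
By Plancherel's theorem in time, it is enough to prove $\|v\|_2\lesssim\|\Gamma\|_2$ uniformly in $s$. Pairing \eqref{res} with $\widehat v$ and taking real parts gives
\begin{equation}\label{real}
\|\sqrt a\,v\|_2^2\le\|\Gamma\|_2\|v\|_2 .
\end{equation}

Let $\tau=\operatorname{Im}s$ and $\mathfrak p=\tau(1+\xi^2)+\xi-\eta^2/\xi$. For $0<\delta<1$ put $\Sigma=\{|\mathfrak p|\le\delta\}$. We show that $\Sigma$ meets every unit square in measure $O(\delta^{1/2})$, uniformly in $\tau$. Where $|\xi|\le10$, the quantity $\eta^2$ is confined, for fixed $\xi$, to an interval of length $20\delta$. Where $m=\eta/\xi$ satisfies $|m|\ge\frac1{10}$, we have $|\partial_\eta\mathfrak p|\ge\frac15$. On the rest of $\Sigma$,
\[
\partial_\xi\mathfrak p=\frac{2\xi\mathfrak p}{1+\xi^2}-\frac{2\xi^2(1-m^2)}{1+\xi^2}+1+m^2\le-\frac12 .
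\]
All the sections involved consist of a bounded number of intervals, so the measure bound follows.

Since $\omega$ is bounded, Sobolev's inequality on unit squares gives
\[
\|\one_\Sigma\widehat{\one_\omega v}\|_2\lesssim\delta^{1/4}\|\widehat{\one_\omega v}\|_{H^2}\lesssim\delta^{1/4}\|v\|_2 .
\]
Outside $\Sigma$ we use \eqref{res}. Altogether,
\[
\|v\|_2\le C\delta^{1/4}\|v\|_2+a_0^{-1/2}\|\sqrt a\,v\|_2+\delta^{-1}(\|\Gamma\|_2+\|av\|_2).
\]
Fix $\delta$ small and apply \eqref{real}.
\end{proof}

The next proposition excludes the cascade.

\begin{proposition}\label{bound}
For every $R$ there is $C(R)$ such that $\|u\|_{S([0,\infty))}\le C(R)$ for all solutions of \eqref{eq} with $\|u_0\|_{H^1_x}\le R$.
\end{proposition}

\begin{proof}
Consider the following property of a sequence defined on intervals $I_n$:
\begin{equation}\label{van}
w_n(t_n,z_n+\cdot)\rightharpoonup0\quad\text{for all sequences }t_n\in I_n,\ z_n\in\R^2 .
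\end{equation}
Let $\delta=\delta(R+2)$ be given by Lemma \ref{comp}, and put $M_0=(R^2\delta^{-2}+1)(\Lambda(R)+1)$.

\begin{claim}\label{high}
An approximate sequence with $h_n=1$, $\limsup\|\psi_n\|_2\le R$ and property \eqref{van} satisfies $\limsup\|u_n\|_{S(I_n)}\le M_0$.
\end{claim}

To prove this, pass to a subsequence along which the $S$ norms converge to their upper limit, and suppose that this limit exceeds $1$. Apply Lemma \ref{comp}(ii) on the initial subinterval where the norm equals $1$. We obtain $t_n$, $z_n$, $\ell_n\le1$ and a weak limit $\psi$ with $\delta\le\|\psi\|_2\le R$. By \eqref{van}, $\ell_n\to0$. After the change of variables \eqref{scal} we have $h_n=\ell_n\to0$, so Theorem \ref{scat} and Lemma \ref{remove} apply. Subtract $U_n$ and undo the dilation.

The result is an approximate sequence with $h_n=1$, starting at time $t_n$. It still satisfies \eqref{van}. Indeed, for fixed $A$, the part of the subtracted wave with $|\xi|\le A$ has energy norm at most $\|(P_{\le A\ell_n}\psi,P_{\le A\ell_n}F(U))\|$, which tends to zero. Up to $o(1)$, the squared norm of the data has dropped by at least $\delta^2$, and the $S$ norm has dropped by at most $\Lambda(R)+1$. This can be repeated at most $R^2\delta^{-2}$ times, which proves the claim.

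Now suppose that there are solutions $u_n$ of \eqref{eq} with $\|u_n(0)\|_{H^1_x}\le R$ and $\|u_n\|_{S([0,\infty))}\ge n$. Fix $M>M_0$ so large that, by Theorem \ref{gwp}, any interval on which the $S$ norm of $u_n$ equals $M$ has length at least $1$. The number of consecutive intervals of this kind tends to infinity with $n$. By \eqref{diss}, the total dissipation is at most $R^2/2$. So there are two adjacent intervals on which the dissipation tends to zero. After a translation in time, we obtain $I_n=[0,T_n]$ with
\[
\|u_n\|_{S(I_n)}=M,\qquad d_n:=\|\sqrt a\,u_n\|_{L^2_{[0,T_n+1]}L^2}\to0 .
\]

We check \eqref{van}. By Lemma \ref{comp}(i), along a subsequence of any subsequence, $u_n(t_n+\cdot,z_n+\cdot)$ converges in $L^4_{\rm loc}([0,1]\times\R^2)$ to some $v$. Since $d_n\to0$, this limit solves the undamped equation. It vanishes outside a ball if $z_n$ is bounded, and everywhere if $|z_n|\to\infty$. By Lemma \ref{ucp}, $v=0$. For $\varphi\in\mathcal D$, the function $t\mapsto\langle w_n(t_n+t,z_n+\cdot),\varphi\rangle$ therefore tends to zero in $L^1(0,1)$. By the equation, so does its derivative. Its value at $t=0$ thus tends to zero, which is \eqref{van}.

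It remains to replace $a$ by a small constant. By Proposition \ref{lindamp}, $\|u_n\|_{L^2_{I_n}L^2}\lesssim R+M^4$. Put
\[
\mu_n=d_n+1/n,\qquad\widetilde u_n=\V_{1,\mu_n}(w_n(0),Q_1F(u_n)).
\]
Lemma \ref{force} gives, on $I_n$,
\[
\|u_n-\widetilde u_n\|_{L^\infty H^1_x}+\|u_n-\widetilde u_n\|_S\lesssim\mu_n^{-1/2}\|(\mu_n-a)u_n\|_{L^2L^2}\lesssim_{R,M}\mu_n^{1/2}\to0 .
\]
By \eqref{lip}, $(\widetilde u_n)$ is an approximate sequence. It satisfies \eqref{van}, and its $S$ norm tends to $M>M_0$. This contradicts Claim \ref{high}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Existence and uniqueness were proved in Theorem \ref{gwp}. Let $k\ge0$, with the hypotheses of (ii) if $k\ge1$. For $j\le k$ and a compact interval $I=[s,s']$, let $Z_j(I)$ be the norm of $\partial_x^ju$ in $L^\infty_IH^1_x\cap L^2_IL^2\cap S(I)$. Differentiate \eqref{eq} $j$ times in $x$. Proposition \ref{lindamp} and \eqref{tame} give
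\[
Z_j(I)\lesssim\|u(s)\|_{H^{j+1}_x}+\|u\|^3_{S(I)}Z_j(I)+\sum_{i<j}Z_i(I).
\]
By Proposition \ref{bound}, $[s,\infty)$ splits into at most $C(E(0))$ intervals on which the middle term can be absorbed. Induction on $j$ yields
\begin{equation}\label{hier}
\sup_{t\ge s}\|u(t)\|_{H^{j+1}_x}^2+\int_s^\infty\|u(t)\|_{H^j_x}^2dt+\|u\|^2_{S([s,\infty))}\le C_j(E(0))\|u(s)\|^2_{H_x^{j+1}} .
\end{equation}

(i) The space-time bound is \eqref{hier} with $j=0$. By Lemma \ref{force}, for $t\ge s$,
\[
\|w(t)-K^{1,1}_{t-s}w(s)\|_2\lesssim\|u\|^4_{S([s,\infty))}+\|(1-a)u\|_{L^2_{[s,\infty)}L^2}.
\]
The right side tends to zero as $s\to\infty$. For fixed $s$, we have $K_{t-s}^{1,1}w(s)\to0$ in $L^2$ as $t\to\infty$, by dominated convergence. Hence $E(t)\to0$.

(ii) We may assume $t\ge1$. Put $s_{k+1}=0$. For $j=k,\dots,1$, estimate \eqref{hier} provides $s_j\in[s_{j+1},s_{j+1}+t/k]$ with
\[
\|u(s_j)\|^2_{H^j_x}\le kC_j(E(0))\,t^{-1}\|u(s_{j+1})\|^2_{H^{j+1}_x}.
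\]
Since $s_1\le t$ and $E$ is nonincreasing, these $k$ inequalities prove (ii).

(iii) Let $\widehat u_0$ be supported in $A\sqrt t\le|\xi|\le2A\sqrt t$, and let $u^{\rm lin}=K^{1,0}_su_0$. Apply Proposition \ref{lindamp} on $[0,t]$ to $u-u^{\rm lin}$, with $g=-au^{\rm lin}$. For $\|u_0\|_{H^1_x}\le1$, part (i) gives
\[
\|u(t)-u^{\rm lin}(t)\|_{H^1_x}\lesssim\big(\|u_0\|_{H^1_x}^3+A^{-1}\big)\|u_0\|_{H^1_x}.
\]
If $A$ is a large constant and $u_0$ is small, this gives $E(t)\ge E(0)/4$. The support condition gives $E(0)\gtrsim t^{-k}\|u_0\|_{H^{k+1}_x}^2$.
\end{proof}

\section{Further Comments}\label{s5}

The sign of the flux $u^4/4$ was used twice. At bounded frequencies it prevents a solution from hiding in the undamped set (Lemma \ref{ucp}). At infinite frequency it prevents a solution from concentrating without radiating (Theorem \ref{liou}). The second use is what yields decay of the energy itself. The following cases are not covered.

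\begin{enumerate}
\item[$(\mathcal A)$] \emph{The powers $p=1$ and $p=2$.} The natural critical norm is $L^{p+1}L^{2p+2}$. For $p=1$ it is not admissible. For $p=2$ it lies on the edge $\sigma=1$ of the admissible range, and the extraction of a profile in Lemma \ref{comp}(ii) breaks down. Our method says nothing about large solutions in these cases.

\item[$(\mathcal B)$] \emph{The sign $\gamma=1$.} Here Theorems \ref{scat} and \ref{liou} are false. If $\varphi$ is a solitary wave of speed one of the generalized KP-I equation with $p=3$, as constructed in \cite{dBS}, then $-\varphi(x+t,y)$ solves the corresponding high-frequency equation. Do all damped solutions with energy below that of these waves decay?

\item[$(\mathcal C)$] \emph{Unbounded undamped sets.} We used the boundedness of $\omega$ in Lemma \ref{ucp} and Proposition \ref{lindamp}. A strip contains whole rays of \eqref{H}, so large data would require a substitute for the $L^2L^2$ estimate.
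\end{enumerate}

\end{document}
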